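\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1.}}

\title{\bf The Number of Objectives in Classical Solutions of\\
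Control-affine Set-valued HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\.I\c{s}eri and Zhang showed that the set value of a multivariate stochastic control problem, if regular enough, is the unique classical solution of a set-valued HJB equation. We show that this regularity limits the number $m$ of objectives. Suppose that there are $d$ Brownian motions, the state is an uncontrolled diffusion with smooth coefficients, and the driver is affine in $z$ and in a $k$-dimensional control, with slopes that are smooth functions of time and state. If the control ranges over a ball and acts injectively, the largest $m$ for which a classical solution can exist is exactly $k+\ell(k,d)$. Here $\ell(k,d)$ is the maximal dimension of a space of real $k\times d$ matrices whose nonzero members have rank at least $\min(k,3)$. If the curvature need only be continuous, rather than Lipschitz, the largest $m$ is exactly $k(d+1)$, and this upper bound holds for every compact control set. Both upper bounds persist, for an open dense set of smooth data, in control-affine problems with expected rewards, controlled drift, and nondegenerate uncontrolled volatility.
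\end{abstract}

\noindent{\bf MSC2020.} 49L12, 49J53, 60H30, 35B65, 15A03

\smallskip
\noindent{\bf Keywords.} Set-valued HJB equation, multivariate control problems, classical solutions, support function, rank conditions, linear spaces of matrices

\section{Introduction}

A multivariate stochastic control problem assigns to each control $\alpha$ a vector $Y^{t,x,\alpha}_t$ of $m$ objectives, given by a backward SDE. Its value is the set
\[
\V(t,x):={\rm cl}\,\{Y^{t,x,\alpha}_t:\ \alpha \text{ admissible}\}\subset\R^m .
\]
\.I\c{s}eri-Zhang \cite{IZ} derived a set-valued HJB equation for the boundary of $\V$. They proved that $\V$ is its unique classical solution under the hypothesis that this boundary is regular and positively curved. Their verification theorem, and the moving scalarization obtained from it, also start from a classical solution. Within their standing assumptions they check the hypothesis in one multivariate example, \cite[Example 6.4]{IZ}, which has as many controls as objectives. For $m=1$, smooth data and a nondegenerate uncontrolled volatility suffice for regular value functions, and one may hope for the same when $m$ is large. This leads us to ask:
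\begin{equation}\label{question}
\text{\it How many objectives can a classical solution have?}
\end{equation}

We study \eqref{question} for problems with $d$ Brownian motions, a control $a$ in a compact set $A\subset\R^k$, and a driver
\begin{equation}\label{driver}
f(t,x,y,z,a)=f^0(t,x,y)+\sum_{j=1}^d\gamma_j(t,x)z_j+F(t,x)a .
\end{equation}
Here $z_j$ is the $j$-th column of $z\in\R^{m\times d}$, and $\gamma_j$, $F$ and the coefficients of the state equation are smooth. The answer involves the integer
\begin{equation}\label{ell}
\ell(k,d):=\max\big\{\dim\cS:\ \cS\subset\R^{k\times d}\text{ linear},\ \rank M\ge\min(k,3)\ \ \forall M\in\cS\setminus\{0\}\big\}.
\end{equation}
We obtain the following results.
\begin{itemize}
\item Let the state be uncontrolled, $A$ the unit ball, and $F$ injective at some point. A classical solution can exist only if $m\le k+\ell(k,d)$, and each $m$ with $k\le m\le k+\ell(k,d)$ occurs for a linear driver.
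\item The definition in \cite{IZ} asks for Lipschitz continuous curvature. If continuity is enough, the exact bound in the same setting becomes $k(d+1)$. This upper bound holds for all compact $A$ and all $F$.
\item Let the drift be affine in the control, the volatility nondegenerate and uncontrolled, and $f$ independent of $(y,z)$. Then the two upper bounds remain true for an open dense set of smooth data, the first again for the ball. Beyond them, regularity fails at all times close to the terminal time.
\end{itemize}

For small $k$ and $d$ the bound $k+\ell(k,d)$ is as follows, with $k(d+1)$ in parentheses.
\[
\begin{array}{c|cccc}
 & d=1&d=2&d=3&d=4\\ \hline
k=1& 2\ (2)&3\ (3)&4\ (4)&5\ (5)\\
k=2& 2\ (4)&4\ (6)&4\ (8)&6\ (10)\\
k=3& 3\ (6)&3\ (9)&4\ (12)&7\ (15)
\end{array}
\]
Thus, in the setting of the first item and with one Brownian motion, the classical theory covers only the case $m=k$ and the case $(k,m)=(1,2)$. Neither additional smoothness of the data, nor ellipticity, nor a short horizon enlarges this range.

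The mechanism is the following. For a weight $p\in\R^m$, the optimal control maximizes $a\cdot\psi$, where $\psi=\psi(t,x,p)\in\R^k$ is a switching function. This control is discontinuous in $p$ on $\{\psi=0\}$, and only the noise can smooth out the discontinuity. Started from a zero, $\psi$ moves to first order like $MB_s$, where $M$ is a $k\times d$ matrix and $B$ is the Brownian motion. We prove that continuous curvature forces $M\ne0$. Lipschitz curvature forces $MB$ either to fill $\R^k$ or to be transient, which explains the number $3$ in \eqref{ell}. For an uncontrolled state, the zeros form a linear space of dimension at least $m-k$ on which $M$ is linear, and the bounds follow. For the sharpness we turn an arbitrary admissible space $\cS$ into a control problem.

Our results have definite limits. We do not treat controlled volatility or a general nonlinear dependence on the control, and we prove sharpness only for an uncontrolled state. Some structure in $z$ is needed: Example \ref{eg-nonlinear} gives a nonlinear driver and a set-valued terminal condition for which a classical solution exists with $k=d=1$ and any $m$.

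\smallskip
{\bf Some related literature.} The closest work is \cite{IZ}. We know of no earlier restriction on $m$ for its classical solutions. In deterministic control, it is well known that the convexity modulus of a reachable set is tied to the order of vanishing of the switching function, see \L ojasiewicz \cite{Loj} and Veliov \cite{Vel}. See also Weber-Reissig \cite{WR} on strong convexity. We take the use of support functions and switching functions from this tradition, and Proposition \ref{prop-flat} is a parabolic version of that idea. Our rank condition \eqref{rank} resembles the controllability condition of Peng \cite{Peng} for linear stochastic systems. His condition allows matrix products of any length and so does not bound $m$, whereas ours stops at length one. For scalar Bellman equations, Fern\'andez-Real \cite{FR} constructs solutions whose Hessian in the state is not Lipschitz. Here the loss of regularity is in the weight $p$. Finally, spaces of real matrices with rank bounded below have long been studied in topology and algebra, see \cite{Pet,Sha,Xu}. We prove nothing new about the integer $\ell(k,d)$ itself.

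Section \ref{sect-setting} fixes the setting and rewrites the equation for the support function. Section \ref{sect-local} contains two local obstructions, from which Section \ref{sect-upper} derives the upper bounds. Section \ref{sect-sharp} shows that they are attained. Controlled drifts are treated in Section \ref{sect-drift}, and two complements are given in Section \ref{sect-further}. The proofs of two lemmas are deferred to the Appendix.

\smallskip
\noindent{\bf Notation.}
\begin{itemize}
\item $\br$, $\bn$, $h$: the signed distance function, the outward unit normal, and the support function;
\item subscripts $t,x,y,p$ on functions: ordinary derivatives, with $\br_{xy},h_{px}\in\R^{m\times d}$;
\item $H_A(q):=\max_{a\in A}a\cdot q$, and $\psi$: the switching function, see \eqref{psi};
\item $\Pi_\theta:=I-\theta\theta^\top$ for a unit vector $\theta$, and $e_1,e_2,\dots$: the standard basis;
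\item $C^\infty_b$: smooth functions which are bounded together with all their derivatives;
\item $c,C$: positive constants which may change between occurrences.
\end{itemize}

\section{The setting}\label{sect-setting}

\subsection{The control problem and its equation}

Let $B$ be a $d$-dimensional Brownian motion. A control on $[t,T]$ is an $A$-valued process $\alpha$ which is progressively measurable for the filtration of $B_\cdot-B_t$. The set $\V(t,x)$ is the closure of the set of all $Y_t$, where
\begin{equation}\label{FBSDE}
\begin{aligned}
X_s&=x+\int_t^s b(r,X_r,\alpha_r)dr+\int_t^s\sigma(r,X_r)dB_r,\\
Y_s&=g(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,\alpha_r)dr-\int_s^TZ_rdB_r ,
\end{aligned}
\end{equation}
and $X$, $Y$, $Z$ have dimensions $d$, $m$, $m\times d$. Except in Example \ref{eg-nonlinear}, the following is in force.

\begin{assum}\label{assum}
(i) $A\subset\R^k$ is compact and lies in no affine hyperplane. (Otherwise one reduces $k$.)

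(ii) $b=b^0(t,x)+\beta(t,x)a$, $f$ is given by \eqref{driver}, and $b^0,\beta,\sigma,\gamma_j,F\in C^\infty_b$.

(iii) $g$ and $f^0$ are uniformly continuous, $g$ and $f^0(\cdot,\cdot,0)$ are bounded, and $f^0_y$ is bounded, continuous, and uniformly Lipschitz in $y$.
\end{assum}

For a set-valued function $\UU$, let $\br(t,x,\cdot)$ be the signed distance to the boundary of $\UU(t,x)$, negative inside, and $\bn:=\br_y$. The set-valued HJB equation \cite[(5.4)]{IZ} states that, on $\{\br=0\}$,
\begin{equation}\label{HJB}
\br_t+\inf_{a,\zeta}\Big[b\cdot\br_x+\tfrac12\tr\big(\sigma^\top\br_{xx}\sigma+2\zeta^\top\br_{xy}\sigma+\zeta^\top\br_{yy}\zeta\big)
-\bn\cdot f(t,x,y,\zeta-\bn\br_x^\top\sigma,a)\Big]=0,
\end{equation}
where $a\in A$, and $\zeta\in\R^{m\times d}$ satisfies $\bn^\top\zeta=0$.

\begin{defn}\label{defn}
Let $Q=[t_0,t_1)\times O$ with $O\subset\R^d$ open. Let $\UU$ be a Hausdorff continuous map from $Q$ to the compact convex subsets of $\R^m$ with nonempty interior.

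(i) $\UU$ is a \emph{$C^2$ solution} if $\br$ is of class $C^{1,2}$ in $(t;x,y)$ near $\{\br=0\}$, and on this set $\br_{yy}$ is positive definite on $\bn^\perp$ and \eqref{HJB} holds.

(ii) It is a \emph{$C^{2,1}$ solution} if moreover $\br_{yy}$ is Lipschitz in $y$ near $\{\br=0\}$, locally uniformly in $(t,x)$.

(iii) A $C^2$ solution on $[0,T)\times\R^d$ is \emph{classical} if it extends continuously to $t=T$ and, for each $T_0<T$, there is $\e>0$ with the following property. For $t\le T_0$ the principal curvatures are at least $\e$, and $\br$ is $C^{1,2}$ on $\{|\br|<\e\}$ with derivatives that are bounded and uniformly Lipschitz in $y$.
\end{defn}

We speak of a solution \emph{near $(t_0,x_0)$} if $x_0\in O$. Part (iii) is the notion of \cite[Definitions 2.10 and 5.4]{IZ}, and it implies (ii). Compact convex values are automatic there: under \cite[Assumption 4.4]{IZ}, a classical solution with terminal value $\{g(x)\}$ equals $\V$, and $\V$ is continuous with compact convex values \cite[Theorem 6.1, Propositions 4.5 and 4.8]{IZ}. The conditions on the coefficients in that assumption follow from Assumption \ref{assum} when the $\gamma_j$ are constant, as they are in Sections \ref{sect-sharp} and \ref{sect-drift}.

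\subsection{The support function}

Set $h(t,x,p):=\max_{y\in\UU(t,x)}p\cdot y$. The next lemma is a standard change of variables in convex geometry and does not use the form \eqref{driver}. It is proved in the Appendix.

\begin{lem}\label{lem-support}
(i) Suppose $\UU$ satisfies Definition \ref{defn} (i), except possibly \eqref{HJB}. Then $h$ is $C^{1,2}$ on $Q\times(\R^m\setminus\{0\})$, and \eqref{HJB} is equivalent to
\begin{equation}\label{HJBh}
h_t+\sup_{a\in A,\,w\in\R^{m\times d}}\Big[b\cdot h_x+\tfrac12\tr\big(\sigma^\top h_{xx}\sigma-w^\top h_{pp}w\big)+p\cdot f(t,x,h_p,h_{px}\sigma+h_{pp}w,a)\Big]=0 .
\end{equation}
For a $C^{2,1}$ solution, $h_{pp}$ is Lipschitz in $p$, locally uniformly.

(ii) Conversely, let $h(t,\cdot)$, $0\le t\le T$, be a continuous family of support functions. Suppose $h$ is $C^{1,2}$ on $[0,T)\times(\R^m\setminus\{0\})$, solves \eqref{HJBh} there, and has $h_{pp}>0$ on $p^\perp$. Then the corresponding sets form a $C^2$ solution. It is classical if, for each $T_0<T$, $h_t$ and $h_{pp}$ are Lipschitz on $\{|p|=1\}$ uniformly in $t\le T_0$.
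\end{lem}

For the driver \eqref{driver}, the supremum in \eqref{HJBh} is attained at $w_j=\gamma_j^\top p$. The equation becomes
\begin{equation}\label{psi}
h_t+\cL h+R+H_A(\psi)=0,\qquad R:=p\cdot f^0(t,x,h_p),\qquad \psi:=F^\top p+\beta^\top h_x ,
\end{equation}
where $\cL$ is the generator of the uncontrolled diffusion
\begin{equation}\label{XP}
dX=b^0\,ds+\sigma\,dB,\qquad dP=\sum_j\gamma_j^\top P\,dB^j .
\end{equation}

\section{Two local obstructions}\label{sect-local}

Let $h$ be the support function of a $C^2$ solution near $(t_0,x_0)$. Fix $p\ne0$ and $v\in\R^m$, and set
\[
\nu:=\psi_p(t_0,x_0,p)\,v\in\R^k .
\]
Solve \eqref{XP} for $s\ge0$, with $X_0=x_0$ and coefficients evaluated at $(t_0+s,X_s)$. Then $P_s=\Phi_sP_0$ for a matrix process $\Phi$. For a function $\varphi(t,x,p)$ write
\[
\varphi[s,\lambda]:=\varphi\big(t_0+s,X_s,\Phi_s(p+\lambda v)\big).
\]
Let $\tau>0$ be the first time at which $s+|X_s-x_0|+|\Phi_s-I|=\eta$. We fix $\eta>0$ so small that, for $s\le\tau$ and $|\lambda|\le\eta$, the above argument stays in a compact subset of $Q\times(\R^m\setminus\{0\})$. By \eqref{psi} and It\^o's formula,
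\begin{equation}\label{Dynkin}
h[0,\lambda]-\E\, h[\delta\wedge\tau,\lambda]=\E\int_0^{\delta\wedge\tau}\big(R+H_A(\psi)\big)[s,\lambda]\,ds,\qquad\delta>0 .
\end{equation}
We shall take second and fourth differences of this identity in $\lambda$:
\begin{align*}
\Delta^2_\e\varphi[s]&:=\varphi[s,\e]-2\varphi[s,0]+\varphi[s,-\e],\\
\Delta^4_\e\varphi[s]&:=\varphi[s,2\e]-4\varphi[s,\e]+6\varphi[s,0]-4\varphi[s,-\e]+\varphi[s,-2\e].
\end{align*}
Both $R_p$ and $\psi_p$ are jointly continuous. Hence $\Delta^2_\e R[s]$ and $\Delta^4_\e R[s]$ are $o(\e)$, uniformly in $s\le\tau$ and in the sample point. Moreover,
\begin{equation}\label{psiexp}
\psi[s,\lambda]=\psi[s,0]+\lambda\big(\nu+\xi(s,\lambda)\big),\qquad s\le\tau,
\end{equation}
where $\xi$ is bounded and tends to $0$ a.s.\ as $(s,\lambda)\to0$.

The first lemma says that the switching function cannot leave a zero at bounded speed.

\begin{lem}\label{lem-A}
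If $\E\big[|\psi[s,0]|\mathbf 1_{\{s<\tau\}}\big]\le C_0s$ for all small $s$, then $\nu=0$.
\end{lem}

\begin{proof}
Suppose $\nu\neq0$. Then $c_\nu:=H_A(\nu)+H_A(-\nu)>0$ by Assumption \ref{assum} (i). Let $L$ be the Lipschitz constant of $H_A$. By \eqref{psiexp},
\begin{equation}\label{kink}
\Delta^2_\e H_A(\psi)[s]\ge c_\nu\e-4L|\psi[s,0]|-L\e\big(|\xi(s,\e)|+|\xi(s,-\e)|\big).
\end{equation}
Fix $\kappa>0$ and apply $\e^{-2}\Delta^2_\e$ to \eqref{Dynkin} with $\delta=\kappa\e$. Since $h_{pp}$ is continuous, $\e^{-2}\Delta^2_\e h[0]$ and $\e^{-2}\Delta^2_\e h[\delta\wedge\tau]$ are bounded, and both converge a.s.\ to $v^\top h_{pp}(t_0,x_0,p)v$ as $\e\to0$. So the left side tends to $0$. The contributions of $R$ and $\xi$ also vanish, and $\E[\delta\wedge\tau]/\e\to\kappa$. Therefore
\[
0\ge c_\nu\kappa-2LC_0\kappa^2 ,
\]
which is false for small $\kappa$.
\end{proof}

The second lemma works on the shorter time scale $\e^2$ and uses the recurrence of Brownian motion in dimensions one and two.

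\begin{lem}\label{lem-B}
Let $A$ be the closed unit ball and let the solution be $C^{2,1}$. Suppose $M\in\R^{k\times d}$ satisfies
\begin{equation}\label{firstorder}
s^{-1/2}\big(\psi[s,0]-MB_s\big)\mathbf 1_{\{s<\tau\}}\to0\quad\text{in probability as }s\to0 .
\end{equation}
If $\psi_p(t_0,x_0,p)$ has rank $k$, then $\rank M\ge\min(k,3)$.
\end{lem}

\begin{proof}
Suppose $\rank M<\min(k,3)$. Choose $v$ so that $\nu$ is a unit vector orthogonal to the range of $M$. Since $h_{pp}$ is Lipschitz in $p$, there is a constant $K$ with $|\Delta^4_\e h[s]|\le K\e^3$ for $s\le\tau$. Fix $\bar r>0$, apply $\e^{-3}\Delta^4_\e$ to \eqref{Dynkin} with $\delta=\bar r\e^2$, and substitute $s=\e^2r$. As $H_A=|\cdot|$, we get
\[
\limsup_{\e\to0}\Big|\int_0^{\bar r}\E\Big[\mathbf 1_{\{\e^2r<\tau\}}\,\e^{-1}\Delta^4_\e|\psi|[\e^2r]\Big]dr\Big|\le2K .
\]
The random variable under the expectation is bounded, by \eqref{psiexp}. By \eqref{psiexp} and \eqref{firstorder}, the vectors $\e^{-1}\psi[\e^2r,i\e]$, $|i|\le2$, converge jointly in law to $MB_r+i\nu$. Since $\nu\perp MB_r$, it follows that
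\[
\Big|\int_0^{\bar r}\E\,\Theta(|MB_r|)\,dr\Big|\le2K,\qquad\text{where}\quad\Theta(u):=2\sqrt{u^2+4}-8\sqrt{u^2+1}+6u .
\]
Now $u^2+1=\frac34u^2+\frac14(u^2+4)$ and the square root is strictly concave. So $\Theta<0$ on $[0,\infty)$, and $\Theta\le-c$ on $[0,1]$. As $K$ does not depend on $\bar r$,
\[
\int_0^\infty\Prob(|MB_r|\le1)\,dr<\infty .
\]
But $\rank M\le2$ gives $\Prob(|MB_r|\le1)\ge c/r$ for $r\ge1$, a contradiction.
\end{proof}

\section{The upper bounds}\label{sect-upper}

In this section the state is uncontrolled. Introduce the $m\times k$ matrices
\[
D_jF:=\sum_{i=1}^d\sigma_{ij}F_{x_i}+\gamma_jF,\qquad j=1,\dots,d,
\]
and set $M(p):=[(D_1F)^\top p,\dots,(D_dF)^\top p]\in\R^{k\times d}$. In the next theorem these are evaluated at $(t_0,x_0)$. No terminal condition is imposed.

\begin{thm}\label{thm-upper}
Let Assumption \ref{assum} hold with $\beta=0$.

(i) If $F(t_0,x_0)\ne0$ and there is a $C^2$ solution near $(t_0,x_0)$, then
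\begin{equation}\label{rank}
\rank\,[F,D_1F,\dots,D_dF]=m .
\end{equation}
In particular $m\le k(d+1)$.

(ii) If $A$ is the closed unit ball, $\rank F(t_0,x_0)=k$, and there is a $C^{2,1}$ solution near $(t_0,x_0)$, then $\rank M(p)\ge\min(k,3)$ for all nonzero $p\in\ker F^\top$. In particular $m\le k+\ell(k,d)$.
\end{thm}

\begin{proof}
Here $\psi=F^\top p$ and $\psi_p=F^\top$. Let $p\ne0$ with $F^\top(t_0,x_0)p=0$. By It\^o's formula,
\[
\psi[s,0]=\int_0^s\mu_r\,dr+\int_0^sM_r\,dB_r,\qquad s\le\tau,
\]
where $\mu$ is bounded and the $j$-th column of $M_r$ is $(D_jF)^\top(t_0+r,X_r)\Phi_rp$. Thus $M_0=M(p)$ and $\E|M_{r\wedge\tau}-M_0|^2\le Cr$, so that
\begin{equation}\label{Taylor}
\E\big|\psi[s\wedge\tau,0]-M(p)B_{s\wedge\tau}\big|^2\le Cs^2 .
\end{equation}

(i) If \eqref{rank} fails, we can choose such a $p$ with $M(p)=0$. By \eqref{Taylor} and Lemma \ref{lem-A}, $F^\top v=0$ for all $v$. This contradicts $F\ne0$.

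(ii) The first claim follows from \eqref{Taylor} and Lemma \ref{lem-B}. It shows that the linear map $p\mapsto M(p)$ is injective on $\ker F^\top$, and that its image is one of the spaces in \eqref{ell}. Hence $m-k\le\ell(k,d)$.
\end{proof}

\begin{rem}\label{rem-upper}
(i) If $\beta=0$ and $F\equiv0$, then $\V(t,x)$ is a point. So when $m>k(d+1)$, no choice of data in Assumption \ref{assum} with $\beta=0$ makes $\V$ a $C^2$ solution on $[0,T)\times\R^d$.

(ii) A term $f^1(t,x,a)$, with $a$ in an arbitrary set of $k+1$ actions and $f^1(\cdot,\cdot,a)\in C^\infty_b$, fits into \eqref{driver}: take $A=\{0,e_1,\dots,e_k\}$. Two actions therefore allow at most $d+1$ objectives.

(iii) For $A=[-1,1]^k$ we have $H_A(\psi)=\sum_i|\psi^i|$. By convexity and \eqref{psiexp}, each summand has second difference at least $-\e(|\xi(s,\e)|+|\xi(s,-\e)|)$. So the proof of Lemma \ref{lem-A} applies to one coordinate at a time, and \eqref{rank} holds for each nonzero column of $F$ separately. Under box constraints we thus have $m\le d+1$, however large $k$ is.
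\end{rem}

\begin{rem}\label{rem-ell}
We recall some known values of $\ell(k,d)$. Clearly $\ell(k,d)=0$ if $d<\min(k,3)$. For $k\le3$, a space of dimension $n$ in \eqref{ell} amounts to a bilinear map $\R^n\times\R^k\to\R^d$ which vanishes only when one of its arguments does. By the Hopf-Stiefel theorem \cite[Chapter 12]{Sha}, such a map exists only if $\binom dj$ is even for all $d-k<j<n$. Together with the maps given by complex, quaternionic and polynomial multiplication, this yields
\[
\ell(1,d)=d,\qquad\ell(2,d)=2\lfloor d/2\rfloor,\qquad\ell(3,d)=\max\big(d-2,\,4\lfloor d/4\rfloor\big).
\]
For $k,d\ge3$ we have $(k-2)(d-2)\le\ell(k,d)\le k(d-2)$. Indeed, the matrices of rank at most $2$ form a cone of codimension $(k-2)(d-2)$, which contains a linear space of dimension $2k$. The lower bound can be strict also for $k>3$: Xu \cite[Theorem 3.2]{Xu} shows in effect that $\ell(4,4)\ge5$.
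\end{rem}

\section{The sharpness of the bounds}\label{sect-sharp}

\begin{thm}\label{thm-sharp}
Let $T>0$, $A$ the closed unit ball of $\R^k$, $b=0$, $\sigma=I$, and $g=0$.

(i) If $k\le m\le k(d+1)$, there is a driver $f=\gamma_0y+\sum_{j=1}^d\gamma_jz_j+F(t)a$, with constant $\gamma_0,\dots,\gamma_d$ and a polynomial $F$ of constant rank $k$, for which $\V$ is a $C^2$ solution on $[0,T)\times\R^d$.

(ii) If $k\le m\le k+\ell(k,d)$, this driver can be chosen so that $\V$ is a classical solution.
\end{thm}

For such a driver, let $dP=\gamma_0^\top P\,ds+\sum_{j\ge1}\gamma_j^\top P\,dB^j$ with $P_t=p$. It\^o's formula for $P\cdot Y$ gives $p\cdot Y_t=\E\int_t^T\alpha_s\cdot F^\top(s)P_s\,ds$. Hence the convex set $\V$ has the support function
\begin{equation}\label{dual}
h(t,p)=\E\int_t^T|F^\top(s)P_s|\,ds .
\end{equation}
It remains to check the conditions of Lemma \ref{lem-support} (ii). If $m=k$, take $f=a$, so that $h=(T-t)|p|$. From now on $m>k$.

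\subsection{One control}

\begin{proof}[Proof of Theorem \ref{thm-sharp} for $k=1$]
In both parts $2\le m\le d+1$. Take
\[
F:=e_1,\qquad\gamma_j:=e_1e_{j+1}^\top-e_{j+1}e_1^\top\ \ (1\le j<m),\qquad\gamma_j:=0\ \ (j\ge m),\qquad\gamma_0:=\tfrac12\sum_{j\ge1}\gamma_j^2 .
\]
Then $|P|$ is constant, and $P$ has the generator $\frac12\sum_{j\ge2}(p_1\partial_j-p_j\partial_1)^2$. On functions of $p_1$ alone on the unit sphere, this operator equals $\frac12\Delta$, where $\Delta$ is the spherical Laplacian.

Let $\bar c$ be the mean of $|p_1|$ on the sphere, and let $W$ solve $\frac12\Delta W=\bar c-|p_1|$. Then $W$ depends only on $p_1$ and is smooth for $p_1\neq0$. Near $p_1=0$ it solves a regular second order ODE with Lipschitz right side, so $W\in C^{2,1}$. With $k_r$ the heat kernel of $\frac12\Delta$, set
\[
u(t,p):=\int_0^{T-t}\!\!\int_{S^{m-1}}k_r(p,\omega)|\omega_1|\,d\omega\,dr=\bar c\,(T-t)+W(p)-\big(e^{(T-t)\Delta/2}W\big)(p).
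\]
The last term is smooth for $t<T$, and $u_t+\frac12\Delta u+|p_1|=0$ with $u(T,\cdot)=0$. By It\^o's formula and \eqref{dual}, $u=h$ on the sphere. So $h$ solves \eqref{psi} and has the required Lipschitz derivatives.

Finally, for $|p|=1$, a reflection exchanging $p$ and $e_1$ gives
\[
h(t,p)=\int_{S^{m-1}}|\omega\cdot p|\Big(\int_0^{T-t}k_r(e_1,\omega)dr\Big)d\omega .
\]
For $t<T$ the inner integral has a positive lower bound. Hence $h(t,p)-c|p|$ is convex for some $c=c(t)>0$, and $h_{pp}>0$ on $p^\perp$.
\end{proof}

\subsection{Several controls}

Let $k\ge2$ and $n:=m-k$, and let $\cS\subset\R^{k\times d}$ be a subspace of dimension $n$. For part (i) any subspace will do. For part (ii) we take one as in \eqref{ell}. Identify $\R^m$ with $\R^k\times\cS$ and write $p=(q,M)$. With $\mu_1,\dots,\mu_n$ the coordinates of $M$ in an orthonormal basis, define
\[
\pi_M(s):=\Big(\sum_{i=1}^n\mu_is^i\Big)e_1+\Big(\sum_{i=1}^n\mu_is^{i(n+1)}\Big)e_2\in\R^k .
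\]
We choose $\gamma_0:=0$, and $\gamma_j$, $F$ through their transposes:
\[
\gamma_j^\top(q,M):=(Me_j,0),\qquad F^\top(s)(q,M):=q+\pi_M(s).
\]
Then $F$ has rank $k$, and \eqref{dual} becomes
\begin{equation}\label{Gauss}
h(t,p)=\E\int_0^{T-t}|\psi^p_r|\,dr,\qquad\psi^p_r:=q_r+MB_r,\qquad q_r:=q+\pi_M(t+r).
\end{equation}
The purpose of $\pi_M$ is to keep $\psi^p$ from staying on a line. The $2n$ monomials in $\pi_M$ are distinct and nonconstant, and $|\Pi_\theta e_1|^2+|\Pi_\theta e_2|^2\ge1$ for every unit vector $\theta\in\R^k$. Therefore
\begin{equation}\label{twist}
\text{the coefficients of the polynomial $\Pi_\theta(q+\pi_M)$ have Euclidean norm at least $|M|$.}
\end{equation}
For part (ii) we need the following estimate, proved in the Appendix.

\begin{lem}\label{lem-N}
Let $\cS$ be as in \eqref{ell}, and set $N(q,M):=\E|q+MB_1|$ on $\R^k\times\cS$. Then $N$ is $C^3$ on $\{M\ne0\}$, and there
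\[
|D^3N|\le\frac{C}{(|q|+|M|)^2},\qquad|D^3_qN|\le\frac{C|q|^{1/2}}{(|q|+|M|)^{5/2}} .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-sharp} for $k\ge2$]
By homogeneity it suffices to make all estimates for $|p|=1$. Fix $\lambda_0>0$ such that $|q_r|\ge\frac12$ on $[0,T-t]$ whenever $|p|=1$ and $|M|\le\lambda_0$.

\step1 Set $L:=n(n+1)$ and $\eta:=1/(4L)$. We claim that
\begin{equation}\label{negmoment}
\sup_{0\le t\le T,\ |p|=1}\E\int_0^{T-t}|\psi^p_r|^{-1-\eta/2}dr<\infty .
\end{equation}
The case $M=0$ is clear, so let $M\ne0$. Let $\theta$ be a unit eigenvector of $MM^\top$ for its largest eigenvalue. The Gaussian variable $\theta\cdot\psi^p_r$ is independent of $\Pi_\theta\psi^p_r$, and its density is at most $C/(|M|\sqrt r)$. Integrating it out,
\[
\E|\psi^p_r|^{-1-\eta}\le\frac{C}{|M|\sqrt r}\,\E|\Pi_\theta\psi^p_r|^{-\eta}\le\frac{C}{|M|\sqrt r}\,|\Pi_\theta q_r|^{-\eta}.
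\]
For the second inequality, project on the direction of $\Pi_\theta q_r$, and note that the normal densities with mean $1$ are uniformly bounded on $[-\frac12,\frac12]$.

By the Remez inequality, a polynomial of degree at most $L$ whose coefficients have norm at least $1$ is smaller than $\e$ in modulus only on a subset of $[0,T]$ of measure at most $C\e^{1/L}$. Since $3\eta<1/L$, \eqref{twist} gives $\int_0^{T-t}|\Pi_\theta q_r|^{-3\eta}dr\le C|M|^{-3\eta}$. H\"older's inequality with exponents $\frac32$ and $3$ now yields
\begin{equation}\label{negmoment2}
\E\int_0^{T-t}|\psi^p_r|^{-1-\eta}dr\le C|M|^{-1-\eta}.
\end{equation}
This proves the claim for $|M|\ge\lambda_0$. If $|M|\le\lambda_0$, then $\Prob(|\psi^p_r|\le\frac14)\le\Prob(|MB_r|\ge\frac14)\le C_j|M|^j$ for every $j$. We apply H\"older's inequality and \eqref{negmoment2} on $\{|\psi^p_r|\le\frac14\}$, with $j$ large, and obtain \eqref{negmoment}.

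\step2 Replace $|\psi|$ in \eqref{Gauss} by $(|\psi|^2+\delta^2)^{1/2}$. The second derivative of the integrand in a direction $v$ is at most $|\psi^v_r|^2/|\psi^p_r|$. By \eqref{negmoment} it is uniformly integrable, for $\delta\in[0,1]$, $t\in[0,T]$, and $p\ne0$ in a compact set. So its integral is jointly continuous in $(\delta,t,p)$, including at $\delta=0$. It follows that $h$ is $C^2$ in $p\neq0$, that $h_{pp}$ is jointly continuous, and that
\begin{equation}\label{Hessian}
v^\top h_{pp}(t,p)\,v=\E\int_0^{T-t}\frac{|\psi^p_r\wedge\psi^v_r|^2}{|\psi^p_r|^3}\,dr .
\end{equation}
By the Markov property, $h(t,p)=\E[h(t+\delta,P_{t+\delta})+\int_t^{t+\delta}|F^\top P_s|ds]$. Apply It\^o's formula to $h(t+\delta,\cdot)$ and let $\delta\to0$. The right derivative of $h$ in $t$ equals the continuous function $-\cL h-|F^\top p|$. Hence $h$ is $C^{1,2}$ and solves \eqref{psi}.

\step3 We show that $h_{pp}>0$ on $p^\perp$ for $t<T$. Suppose \eqref{Hessian} vanishes for linearly independent $p=(q,M)$ and $v=(q',M')$. Since $\psi^p_r\wedge\psi^v_r$ is a polynomial in $(r,B_r)$, this polynomial is zero. In particular
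\begin{equation}\label{wedge}
(q+\pi_M(s))\wedge(q'+\pi_{M'}(s))=0\quad\text{for all }s .
\end{equation}
For $1\le i,j\le n$, the coefficient of $s^{i+j(n+1)}e_1\wedge e_2$ in \eqref{wedge} is $\mu_i\mu'_j-\mu'_i\mu_j$. So $M$ and $M'$ are linearly dependent. Changing the basis of the span of $p$ and $v$ preserves \eqref{wedge}, so we may assume $M'=0$ and $|q'|=1$. Then $\Pi_{q'}(q+\pi_M)\equiv0$. By \eqref{twist}, $M=0$ and $q$ is parallel to $q'$, a contradiction. This proves (i).

\step4 Now let $\cS$ be as in \eqref{ell}. We have $h(t,p)=\int_0^{T-t}N(q_r,\sqrt rM)dr$, and $(q_r,\sqrt rM)$ is linear in $p$. For $M\ne0$, Lemma \ref{lem-N} bounds the third derivatives in $p$ of the integrand by
\[
I_r:=C|q_r|^{1/2}\rho_r^{-5/2}+C\sqrt r\,\rho_r^{-2},\qquad\rho_r:=|q_r|+\sqrt r\,|M| .
\]
If $|M|\le\lambda_0$, then $\rho_r\ge\frac12$ and $I_r\le C$. If $|M|\ge\lambda_0$, we use $|q_r-q_0|\le Cr$. It gives $\rho_r\ge c(|q_0|+\sqrt r)$ and $|q_r|^{1/2}\le|q_0|^{1/2}+C\sqrt r$. Substituting $r=|q_0|^2u$ in the first term below when $q_0\neq0$,
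\[
\int_0^{T-t}I_r\,dr\le C\int_0^T\Big[\frac{|q_0|^{1/2}}{(|q_0|+\sqrt r)^{5/2}}+r^{-3/4}\Big]dr\le C\int_0^\infty\frac{du}{(1+\sqrt u)^{5/2}}+C<\infty .
\]
These bounds are uniform in $t$ and $p$. A segment with an endpoint outside the subspace $\{M=0\}$ meets it at most once, and $h_{pp}$ is continuous. So $h_{pp}$ is Lipschitz on the unit sphere, uniformly in $t$. The same holds for $h_t=-\cL h-|F^\top p|$. This proves (ii).
\end{proof}

\section{An application: controlled drift}\label{sect-drift}

We now allow $\beta\ne0$ and consider expected rewards. The switching function then involves $h_x$ and is no longer linear in $p$. However, it is linear at the terminal time, where it equals $G^\top p$. Here, with $g_x\in\R^{m\times d}$,
\[
G(x):=F(T,x)+g_x(x)\beta(T,x),\qquad J(x):=[G,G_{x_1},\dots,G_{x_d}](x)\in\R^{m\times k(d+1)} .
\]

\begin{thm}\label{thm-drift}
Let Assumption \ref{assum} hold with $\gamma_j=0$ and $f^0=f^0(t,x)$. Assume $f^0,g\in C^\infty_b$ and $\sigma\sigma^\top\ge cI$, and fix $x_0\in\R^d$.

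(i) Let $m>k(d+1)$ and $\rank J(x_0)=k(d+1)$. Then, for all $t_0<T$ close enough to $T$, $\V$ is not a $C^2$ solution near $(t_0,x_0)$.

(ii) Let $A$ be the closed unit ball and $m>k+\ell(k,d)$. There is an open dense set $\mathcal O\subset\R^{m\times k(d+1)}$, depending only on $(m,k,d)$, with the following property. If $J(x_0)\in\mathcal O$, then, for all $t_0<T$ close enough to $T$, $\V$ is not a $C^{2,1}$ solution near $(t_0,x_0)$.
\end{thm}

Each condition defines an open dense set of data, because $J(x_0)$ can be moved in any direction by perturbing $F$. In both cases \eqref{HJB} has no classical solution with terminal value $\{g(x)\}$, on any time interval ending at $T$.

\begin{proof}
\step1 Here $\cL$ is a uniformly elliptic operator in $x$ alone. Let $\|\cdot\|$ be the sup norm and $\|\cdot\|_\theta$ the parabolic H\"older norm of order $\theta$, in which time derivatives count twice. The bounded solution of $u_t+\cL u=-\varphi$ on $[t,t']\times\R^d$ with $u(t',\cdot)=0$ satisfies
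\begin{equation}\label{linear}
\|u\|\le(t'-t)\|\varphi\|,\quad\|u_x\|\le C\sqrt{t'-t}\,\|\varphi\|,\quad\|u_x\|_{1/2}\le C\|\varphi\|,\quad\|u\|_{5/2}\le C\|\varphi\|_{1/2},
\end{equation}
see \cite[Chapter IV]{LSU}. For fixed $p$, the support function $h(\cdot,\cdot,p)$ of $\V$ is the value function of a scalar control problem. Its HJB equation is \eqref{psi}, with terminal value $p\cdot g$. By the second estimate in \eqref{linear} and a contraction argument, this equation has a solution with bounded gradient. By the last two estimates the solution is $C^{1,2}$, so it equals $h$ by verification, and
\begin{equation}\label{Schauder}
\|h(\cdot,\cdot,p)\|_{5/2}\le C|p| .
\end{equation}
The function $u:=h(\cdot,\cdot,p)-h(\cdot,\cdot,p')-(p-p')\cdot g$ vanishes at $T$ and satisfies $|u_t+\cL u|\le C(|p-p'|+|u_x|)$. So $|u_x|\le C\sqrt{T-t}\,|p-p'|$ for $t$ close to $T$.

This has two consequences. First, wherever $\psi_p(t,x_0,p)$ exists, it is within $C\sqrt{T-t}$ of $G^\top(x_0)$. So it has rank $k$ if $G(x_0)$ does and $t$ is close to $T$. Second, by interpolation with \eqref{Schauder}, $h_{xx}$ is continuous in $p$. The maps
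\[
\Psi_t(p):=(\psi,\psi_x)(t,x_0,p)\in\R^k\times\R^{k\times d}
\]
are therefore continuous, and by \eqref{Schauder} they converge locally uniformly to $J^\top(x_0)p$ as $t\to T$.

\step2 Let $\Sigma_i:=\{0\}\times\{M\in\R^{k\times d}:\rank M=i\}$, a smooth submanifold. Call a matrix $J$ \emph{$i$-transversal} if $p\mapsto J^\top p$ meets $\Sigma_i$ transversally at some $p_*\ne0$. This is an open condition.

In case (i), $J^\top(x_0)$ is surjective with nontrivial kernel, so $J(x_0)$ is $0$-transversal, and $G(x_0)$ has rank $k$. In case (ii), let $\mathcal O$ consist of the matrices whose first block $G$ has rank $k$ and which are $i$-transversal for some $i<\min(k,3)$. To see that $\mathcal O$ is dense, note that $(J,p)\mapsto J^\top p$ is a submersion for $p\ne0$. By Sard's theorem, for almost every $J$ the map $p\mapsto J^\top p$ on $\R^m\setminus\{0\}$ is transversal to every $\Sigma_i$. It does meet some $\Sigma_i$ with $i<\min(k,3)$, because $\dim\ker G^\top\ge m-k>\ell(k,d)$.

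Suppose $J(x_0)$ is $i$-transversal at $p_*$. Compose $J^\top(x_0)$ with a local defining map of $\Sigma_i$, and restrict it to a suitable affine subspace through $p_*$. This gives a local diffeomorphism vanishing at $p_*$. By Brouwer's theorem, every continuous map uniformly close to it has a zero near $p_*$. Hence, for each $t_0$ close to $T$, there is $p\ne0$ with $\Psi_{t_0}(p)\in\Sigma_i$. Fix such a pair $(t_0,p)$, and set $\rho(t,x):=(|x-x_0|^2+t-t_0)^{1/2}$ for $t\ge t_0$. By \eqref{Schauder},
\begin{equation}\label{threehalves}
\psi(t,x,p)=\psi_x(t_0,x_0,p)(x-x_0)+O(\rho^{3/2}).
\end{equation}

\step3 In case (ii), suppose $\V$ is a $C^{2,1}$ solution near $(t_0,x_0)$. Since $\Phi\equiv I$, \eqref{threehalves} gives \eqref{firstorder} with $M=\psi_x(t_0,x_0,p)\sigma(t_0,x_0)$. This matrix has rank $i<\min(k,3)$, while $\psi_p$ has rank $k$. This contradicts Lemma \ref{lem-B}.

\step4 In case (i) we have $i=0$, so $|\psi|\le C\rho^{3/2}$. We improve this to $|\psi|\le C\rho^2$ by the usual dyadic proof of pointwise Schauder estimates. Let $r_n:=2^{-n}$ for $n\ge n_0$, where $r_{n_0}^2<T-t_0$. Take smooth functions $0\le\chi_n\le1$ supported in $\{r_n/4\le\rho\le r_n\}$, with sum $1$ on $\{0<\rho\le r_{n_0}/2\}$. Let $u^n$ solve
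\[
u^n_t+\cL u^n=-\chi_nH_A(\psi)\quad\text{for }t\ge t_0,\qquad u^n=0\quad\text{for }t\ge t_0+r_n^2 .
\]
By \eqref{linear}, $|u^n|\le Cr_n^{7/2}$ and $|u^n_x|\le Cr_n^{5/2}$. On $\{\rho<r_n/4\}$ the right side vanishes. Interior estimates hold up to $t=t_0$, since the equation is backward. They give
\[
|u^n_{xx}|\le Cr_n^{3/2},\qquad|u^n_{xxx}|+|u^n_{tx}|\le Cr_n^{1/2}\qquad\text{on }\{\rho\le r_n/8\}.
\]
Using Taylor's formula on this set, and estimating each term separately outside it,
\[
\big|u^n_x(t,x)-u^n_x(t_0,x_0)-u^n_{xx}(t_0,x_0)(x-x_0)\big|\le Cr_n^{1/2}\rho^2 .
\]
These bounds are summable in $n$. Near $(t_0,x_0)$, the remainder $h-\sum_nu^n$ solves the equation with the smooth right side $-p\cdot f^0$, so it is smooth up to $t=t_0$. Therefore $h_x$, and with it $\psi$, is an affine function of $x$ up to $O(\rho^2)$. The affine part of $\psi$ vanishes because $|\psi|\le C\rho^{3/2}$. Thus $|\psi|\le C\rho^2$ and $\E|\psi[s,0]|\le Cs$.

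If $\V$ were a $C^2$ solution near $(t_0,x_0)$, Lemma \ref{lem-A} would give $\psi_p(t_0,x_0,p)=0$. But this matrix has rank $k$.
\end{proof}

\begin{eg}
Let $d=k=1$, $dX=\alpha\,dt+dB$ with $|\alpha|\le1$, and $\V(t,x)={\rm cl}\{\E g(X_T)\}$ with $g\in C^\infty_b(\R;\R^m)$. Then $J=[g',g'']$. If $m\ge3$ and $g'$, $g''$ are linearly independent at a single point, there is no classical solution. This applies to the first three moments of $X_T$, however they are smoothly truncated outside an interval.
\end{eg}

\section{Further discussions}\label{sect-further}

\subsection{Far beyond the bounds}

Lemma \ref{lem-A} uses the joint continuity of the curvature in $(t,x,y)$. For larger $m$, a single set $\V(t_0,x_0)$ is already far from regular. For an integer $\kappa\ge3$, let $n_\kappa$ be the number of derivatives $\partial_t^i\partial_x^{\mathbf j}$ with $2i+|\mathbf j|<\kappa$.

\begin{prop}\label{prop-flat}
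Let Assumption \ref{assum} hold with $\beta=0$, $\gamma_j=0$ and $f^0=f^0(t,x)$. Let $t_0<T$, $F(t_0,x_0)\ne0$, and $m>kn_\kappa$. Then the support function of $\V(t_0,x_0)$ is not $C^{1,\theta}$ on the unit sphere for any $\theta\in(2/\kappa,1]$.
\end{prop}

\begin{proof}
Up to a linear function of $p$, we have $h(t_0,x_0,p)=\E\int_0^{T-t_0}H_A(F^\top(t_0+s,X_s)p)\,ds$. Choose $v$ with $F^\top(t_0,x_0)v\ne0$, and $p\ne0$ such that the above $n_\kappa$ derivatives of $F^\top p$ vanish at $(t_0,x_0)$. Then $\E|\psi[s,0]|\le Cs^{\kappa/2}$. The second difference of the integrand is nonnegative by convexity. As in \eqref{kink}, its expectation is at least $c_\nu\e-Cs^{\kappa/2}-C\e\sqrt s$. Integrating over $s\le c\,\e^{2/\kappa}$ with $c$ small gives $\Delta^2_\e h[0]\ge c\,\e^{1+2/\kappa}$ for small $\e$.
\end{proof}

In this class, the best possible H\"older exponent of the optimal vector $h_p$, as a function of the weights $p$, thus tends to zero as $m\to\infty$ with $k$ and $d$ fixed.

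\subsection{Nonlinear drivers}

Theorem \ref{thm-upper} does not extend to all drivers allowed in \cite{IZ}. If $f_z$ may depend on $(y,z)$, the volatility of the switching function need not be linear in $p$, and it can avoid zero.

\begin{eg}\label{eg-nonlinear}
Let $d=k=1$, $A=[-1,1]$, $b=0$, $\sigma=1$, and let $m\ge2$ be arbitrary. For large $\Gamma$,
\[
h(p):=|p|-\frac{|p_1|^3}{3\Gamma^2|p|^2}
\]
is a support function with $h_{pp}$ Lipschitz on the sphere and positive on $p^\perp$. Direct differentiation gives, for $|p|=1$,
\[
|p_1|+\tfrac12\Gamma^2h_{p_1p_1}=\tfrac12\Gamma^2(1-p_1^2)+\tfrac73|p_1|^3-\tfrac43|p_1|^5=:\vartheta(p_1),
\]
and $\vartheta\in C^2$. Extend the normal $\bn$ of the corresponding body to a compactly supported $C^{1,1}$ field. Take $\phi\in C^\infty_b(\R)$ with $|\phi(u)|\le|u|$, and with $\phi(u)=u$ for $|u|\le\Gamma\max_{|p|=1}h_{p_1p_1}$. The driver
\[
f(y,z,a):=a\,e_1+\big[\Gamma\phi(e_1\cdot z)-\vartheta(e_1\cdot\bn(y))\big]\bn(y)
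\]
satisfies \cite[Assumption 4.4]{IZ}. For $|p|=1$ we have $\bn(h_p)=p$, and the supremum over $w$ in \eqref{HJBh} is attained at $w=\Gamma e_1$. The left side of \eqref{HJBh} is then $|p_1|+\frac12\Gamma^2h_{p_1p_1}-\vartheta(p_1)=0$. By Lemma \ref{lem-support} (ii), the body is a stationary classical solution. Its terminal value is a set, as in \cite[Section 8.1]{IZ}.
\end{eg}

We do not know whether such an example exists with a one-point terminal value, nor what replaces our bounds when the volatility is controlled.

\appendix
\section{Some technical proofs}

\begin{proof}[Proof of Lemma \ref{lem-support}]
(i) The maximizer $y=y(t,x,p)$ in the definition of $h$ is unique and continuous. It solves $\br=0$, $\mu\br_y=p$ with $\mu=|p|$. Since $S:=\br_{yy}$ is positive definite on $\bn^\perp$, the implicit function theorem applies to $(y,\mu)$. So $y$ is $C^1$ in $(x,p)$, with derivatives continuous in $(t,x,p)$. By the envelope theorem,
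\[
h_p=y,\qquad h_x=-|p|\,\br_x,\qquad h_t=-|p|\,\br_t ,
\]
and hence $h$ is $C^{1,2}$.

By homogeneity we may take $|p|=1$, so that $p=\bn$. From $|\br_y|=1$ we get $S\bn=0$ and $\bn^\top\br_{xy}=0$. Differentiating the above identities,
\[
Sh_{pp}=\Pi_p,\qquad\bn^\top h_{px}=-\br_x^\top,\qquad\br_{xy}=-Sh_{px},\qquad\br_{xx}=-h_{xx}+h_{px}^\top Sh_{px}.
\]
The first relation gives $h_{pp}=(S+pp^\top)^{-1}-pp^\top$, and so the Lipschitz claim. By the second, the matrices $z=\zeta-\bn\br_x^\top\sigma$ with $\bn^\top\zeta=0$ are exactly those of the form $z=h_{px}\sigma+h_{pp}w$. In the trace in \eqref{HJB} we may replace $\zeta$ by $z$. That trace then equals
\[
\tr\big(-\sigma^\top h_{xx}\sigma+(z-h_{px}\sigma)^\top S(z-h_{px}\sigma)\big)=\tr\big(-\sigma^\top h_{xx}\sigma+w^\top h_{pp}w\big).
\]
Thus the left side of \eqref{HJB} is minus the left side of \eqref{HJBh}.

(ii) For a convex body, $\br(t,y)=\max_{|p|=1}[p\cdot y-h(t,p)]$. Given $T_0<T$, choose $\e>0$ with $h_{pp}\ge2\e\Pi_p$ for $|p|=1$ and $t\le T_0$. For $|\rho|<\e$, the function $h+\rho|p|$ is the support function of $\{\br\le\rho\}$, and its Hessian is positive on $p^\perp$. So $(p,\rho)\mapsto h_p+\rho p$ is a $C^1$ diffeomorphism from $S^{m-1}\times(-\e,\e)$ onto $\{|\br|<\e\}$. In these coordinates $\br=\rho$, and
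\[
\br_y=p,\qquad\br_t=-h_t(t,p),\qquad\br_{yy}=(h_{pp}+\rho\Pi_p+pp^\top)^{-1}-pp^\top .
\]
The regularity and curvature requirements follow from these formulas, and \eqref{HJB} follows from (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-N}]
\step1 Let $\Lambda(u,w):=\E|u+w\cdot B_1|$ on $\R\times\R^d$. For $w\ne0$ it equals $|w|\,\Lambda_0(u/|w|)$, where $\Lambda_0(u):=\E|u+B^1_1|$ is smooth. The difference $\Lambda_0(u)-|u|$ and all its derivatives decay faster than any power as $|u|\to\infty$. So $\Lambda$ is smooth away from the origin. It is homogeneous of degree one, and hence
\[
|D^3\Lambda(\xi)|\le C|\xi|^{-2},\qquad|D^3\Lambda(\xi)-D^3\Lambda(\xi')|\le C|\xi-\xi'|^{1/2}\big(|\xi|^{-5/2}+|\xi'|^{-5/2}\big).
\]
Since $|q|=c_k\int_{S^{k-1}}|\omega\cdot q|\,d\omega$, we have
\[
N(q,M)=c_k\int_{S^{k-1}}\Lambda(\omega\cdot q,M^\top\omega)\,d\omega .
\]
By compactness, the $\min(k,3)$-th singular value of $M\in\cS$ is at least $c|M|$. So $|M^\top\omega|\ge c|M||\omega'|$, where $\omega'=\omega$ if $k\le3$, and otherwise $\omega'$ is the projection of $\omega$ on a three-dimensional subspace. In both cases $\int_{S^{k-1}}|\omega'|^{-5/2}d\omega<\infty$. Therefore $N$ is $C^3$ on $\{M\neq0\}$, and for $\lambda>0$,
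\begin{equation}\label{NHolder}
|D^3N|\le C\lambda^{-2},\qquad[D^3N]_{1/2}\le C\lambda^{-5/2}\qquad\text{on }\{|M|\ge\lambda\},
\end{equation}
where $[\cdot]_{1/2}$ is the H\"older seminorm. To justify the differentiation under the integral, use $\Lambda$ in one more dimension at the point $(\omega\cdot q,M^\top\omega,\delta)$. The bounds are uniform in $\delta>0$, and we let $\delta\to0$.

\step2 We show that $D^3N$ is bounded for $|q|=1$ and small $M\ne0$. Write $|\cdot|=\phi_0+\phi_1$ on $\R^k$, where $\phi_0$ is continuous and supported in the ball of radius $\frac14$, and $\phi_1$ is smooth with bounded derivatives of positive order. Split $N=N_0+N_1$ accordingly. All derivatives of $N_1$ are bounded.

On the ball of radius $|M|/2$ about $(q,M)$, we have $[D^3N_0]_{1/2}\le C|M|^{-5/2}$ by \eqref{NHolder}, and $|N_0|\le C_j|M|^j$ for every $j$ by the Gaussian tail bound. Comparing $D^3N_0$ with finite differences of step $\delta=|M|^6$,
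\[
|D^3N_0(q,M)|\le C_j\delta^{-3}|M|^j+C\delta^{1/2}|M|^{-5/2},
\]
which is bounded for $j=18$. Together with \eqref{NHolder} and homogeneity, this proves the first estimate.

\step3 For $|q|\ge|M|$ the second estimate follows from the first. Since $N$ is even in $q$, we have $D^3_qN(0,M)=0$. So \eqref{NHolder} gives $|D^3_qN|\le C|q|^{1/2}|M|^{-5/2}$, which covers the case $|q|\le|M|$.
\end{proof}

\end{document}
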